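\documentclass{article}
\usepackage[letterpaper,margin=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\sws}{\mathbf{p}^{\rm SWS}}

\title{The wait time of stochastic wage suppression\\ and how to bound it with $M$ coins}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A gig platform can lower wages by waiting for workers who accept low pay. Stoica, Mendler-D\"unner and Hardt showed that it need not wait long: when valuations are independent across workers and task categories, their quantile pricing rule fills $M$ categories with $O(M)$ arrivals. We give a short, self-contained proof. It marks each of the $M$ iterations with a hidden coin and evaluates one probability in two ways, without any concentration theorem or moment generating function. For the rule with parameter $\theta\in(0,1]$ and $q=1-e^{-\theta}$, the wait has mean at most $M/q$, and is at most $(\sqrt M+\sqrt{\log(1/\delta)})^2/q$ with probability at least $1-\delta$. The original theorem also asserts that the waits in different iterations are independent. We show that this clause is false in general. For workers whose choices do not depend on the past, we prove it conditionally on the order of completion, and unconditionally when all categories have the same distribution.
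\end{abstract}

\section{Introduction}

On a digital labor platform, an employer posts a price and waits until somebody takes it. A lower price saves money but costs time. \citet{smh} model this trade-off for a principal who needs one task completed in each of $M$ categories. Their \emph{stochastic wage suppression} strategy sets the price at a low quantile of the workers' valuations. Their main result (Theorem~3.3 there) says that the total wait is nevertheless linear in $M$, in expectation and with high probability, for all valuation distributions. This guarantee is what makes the strategy's low payments meaningful.

The original proof treats the wait as a sum of $M$ independent geometric variables. It expands their moment generating functions, bounds their sub-exponential norms, and applies Bernstein's inequality. We replace these steps by one elementary fact: if each attempt succeeds with probability at least $r$ given the past, then $n$ failures in a row have probability at most $(1-r)^n$.

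\subsection{Our contributions}

The idea is as follows. Under the strategy, every arriving worker accepts with probability at least a constant $q$. Put one fair coin face down on each iteration, and let the worker who completes that iteration turn it over. Each arrival then uncovers a head with probability at least $q/2$. Yet with probability $2^{-M}$, independently of the market, there is no head to uncover. Hence
\[
2^{-M}\;\PP(\text{at least $n$ workers are needed})\;\le\;(1-q/2)^n .
\]
This gives a wait of $O(M+\log(1/\delta))$, which is already the high-probability statement of the original theorem. In the market model of Section~\ref{sec:model}, we obtain the following.

\begin{itemize}
\item We prove the original bounds on the mean, on the tail of the total wait, and on the tail of each iteration, for arbitrary distributions on $[0,1]$ (Theorem~\ref{thm:wait}). Biased coins give explicit constants, with leading term $M/q$.
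\item We correct the remaining clause of that theorem, which states that the iteration-wise waits are independent. It fails already for three categories, however workers choose among acceptable tasks (Observation~\ref{obs:dep}). Theorem~\ref{thm:wait} proves independence given the order of completion, and outright independence for identical distributions. This is the only clause that we narrow, and our bounds on the total wait do not use it.
\item For completeness, we reprove two companion results in a few lines each. Payments are $O(\log M)$ under a uniform linear lower bound on the left tails (Lemma~\ref{lem:cost}). A targeted price floor, with a budget above the critical one, raises them to $\Theta(M)$ (Theorem~\ref{thm:vertical}).
\end{itemize}

\subsection{Related work}

The model, the strategy and the calculation in Lemma~\ref{lem:success} are due to \citet{smh}. We know of no other proof written for their theorem, but one can be assembled from general tools. The standard route first removes the dependence between iterations by stochastic domination \citep{doerr}. It then applies a tail bound for independent geometric variables \citep{witt,janson}, or passes to a binomial variable and applies Chernoff's bound \citep{brown}. \citet{kuszmaul} bounds independent geometric sums by counting witness sequences; using that argument here requires rescaling the summands and loses a constant factor. Our proof has no domination step and no counting step.

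Random marking is an old idea. It is the basis of van Dantzig's method of collective marks in queueing theory \citep[see][]{runnenburg}. Two proofs of Chernoff bounds for a fixed number of trials are closest to ours. \citet{ik} sample a random subset of the trials and estimate one quantity from above and below \citep[see also][Section~3.3]{mulzer}. \citet{harpeled} starts with $2^M$ balls, halves them at each success, and applies Markov's inequality to the number left.

We adapt the first of these arguments by marking the $M$ iterations in place of the trials. The event that nothing is marked is then independent of the market. As a result, the lower estimate becomes an identity, and the upper estimate concerns a single run of failures. There is no potential to track and no use of Markov's inequality. Averaging out fair coins recovers Har-Peled's potential, so the saving over an adaptation of his argument is modest, and we do not claim a new concentration inequality. Our bound on the mean is the usual argument for Wald's identity \citep{wald}, and square-root forms of binomial tail bounds go back to \citet{okamoto}.

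\section{Market model}\label{sec:model}

We use the model of \citet{smh}. Each category $i\in[M]$ has a valuation distribution on $[0,1]$, with CDF $D_i$ and quantiles $Q_i(u)=\inf\{x:D_i(x)\ge u\}$ for $u\in(0,1]$. By right-continuity, $D_i(Q_i(u))\ge u$. Each worker has valuations $v_i\sim D_i$, independent across categories and workers.

The market runs for $M$ iterations, starting from the active set $A_1=[M]$. In iteration $t$ the principal posts a price $p_t$, and workers arrive until one has $v_i\le p_t$ for some $i\in A_t$. That worker \emph{accepts}: they complete one such category and are paid $p_t$. Deleting this category from $A_t$ gives $A_{t+1}$.

The model leaves open which acceptable category a worker picks. We allow any fixed rule based on the active set, the price, the worker's valuations and fresh randomness. Examples are the largest margin and a uniformly random choice.

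\medskip\noindent\textbf{Wait time.}
Let $N_t$ be the number of workers who arrive in iteration $t$, including the one who accepts.\footnote{This is the convention in the proofs of \citet{smh}. Their Algorithm~1 counts only refusals. That lowers each $N_t$ by one and preserves the upper bounds and the statements on independence.} The total wait is $W=\sum_t N_t$. The event $\{W\ge n\}$ says that the market is still open for worker $n$, and it is determined by the first $n-1$ workers. We write $q_t$ for the probability that a fresh worker accepts, given $A_t$ and $p_t$. Since $A_t$ is random, $q_t$ may be random too.

\medskip\noindent\textbf{Payments.}
The principal pays ${\rm COST}(\mathbf p)=\sum_t p_t$ in total. All logarithms below are natural.

\section{Stochastic wage suppression strategy}

\begin{definition}[Stochastic wage suppression; \citealp{smh}]
Fix $\theta\in(0,1]$. The strategy $\sws$ posts the prices
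\[
p_t=\max_{i\in A_t}Q_i\bigl(\theta/|A_t|\bigr),\qquad t\in[M].
\]
Throughout, $q=1-e^{-\theta}$.
\end{definition}

\subsection{Linear wait time guarantee}

We need only one property of these prices.

\begin{lemma}[Acceptance probability]\label{lem:success}
Under $\sws$, a worker who arrives at an open market accepts with probability at least $q$, whatever happened before.
\end{lemma}

\begin{proof}
Each $i\in A_t$ has $D_i(p_t)\ge\theta/|A_t|$. The worker's valuations are independent of each other and of the past, so a refusal has probability at most $(1-\theta/|A_t|)^{|A_t|}\le e^{-\theta}$.
\end{proof}

\begin{theorem}[Wait time]\label{thm:wait}
For all distributions $D_1,\dots,D_M$ on $[0,1]$, the strategy $\sws$ satisfies the following.
\begin{enumerate}
\item[(a)] $\EE[W]\le M/q$.
\item[(b)] For every $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
W\;\le\;\frac{M+2\sqrt{M\log(1/\delta)}+\log(1/\delta)}{q}.
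\]
\item[(c)] Each $N_t$ is sub-exponential, with $\PP(N_t>k)\le(1-q)^k$ for all integers $k\ge0$. Given the order in which the categories are completed, the $N_t$ are independent geometric variables with parameters $q_t\ge q$. They are independent unconditionally whenever the $q_t$ are nonrandom, for example when $D_1=\dots=D_M$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) At most $M$ workers ever accept, so Lemma~\ref{lem:success} gives
\[
M\;\ge\;\sum_{n\ge1}\PP(W\ge n\text{ and worker $n$ accepts})\;\ge\;q\sum_{n\ge1}\PP(W\ge n)\;=\;q\,\EE[W].
\]

(b) Mark each iteration with probability $s\in(0,1)$, independently of the other marks and of the market. Reveal whether an iteration is marked only when a worker completes it. Given everything seen so far, a worker who finds the market open accepts with probability at least $q$, and the current iteration is independently marked with probability $s$. So this worker uncovers a mark with probability at least $qs$.

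If no iteration is marked and $W\ge n$, then each of the first $n$ workers finds the market open and uncovers no mark. Therefore
\begin{equation}\label{eq:key}
(1-s)^M\,\PP(W\ge n)\;=\;\PP(\text{no iteration is marked and }W\ge n)\;\le\;(1-qs)^n .
\end{equation}
For real $x>0$, take $n=\lceil x\rceil$ and use $1+y\le e^y$ twice to get
\[
\PP(W\ge x)\;\le\;\exp\Bigl(\frac{Ms}{1-s}-qsx\Bigr).
\]
Put $a=\sqrt M$ and $b=\sqrt{\log(1/\delta)}$. With $x=(a+b)^2/q$ and $s=b/(a+b)$, the exponent is $ab-b(a+b)=-b^2=\log\delta$.

(c) Fix an order $\sigma$ of positive probability. It determines every $A_t$, $p_t$ and $q_t$. Let $\pi_t$ be the probability that a worker facing $(A_t,p_t)$ accepts and picks $\sigma_t$. Since workers are independent,
\[
\PP(\text{the order is }\sigma,\ N_1=n_1,\dots,N_M=n_M)\;=\;\prod_{t=1}^M(1-q_t)^{n_t-1}\pi_t .
\]
As a function of $(n_1,\dots,n_M)$, this is proportional to the product of geometric laws with parameters $q_t$. That product is thus the conditional law given $\sigma$. In particular $\PP(N_t>k\mid\sigma)=(1-q_t)^k\le(1-q)^k$, and we average over $\sigma$. If the $q_t$ do not depend on $\sigma$, neither does the conditional law, so the $N_t$ are independent.
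\end{proof}

\begin{remark}[The leading constant]
For identical continuous distributions, $q_t=1-(1-\theta/k)^k$ with $k=M-t+1$. This tends to $q$ as $k\to\infty$, so $\EE[W]/M\to1/q$. The constant in (a) is therefore best possible.
\end{remark}

\subsection{Total payments}

The next bound contains the logarithmic and constant regimes under the power-type left-tail conditions of \citet[Lemmas~3.6 and~3.7]{smh}.

\begin{lemma}[Total cost]\label{lem:cost}
Let $c,\beta>0$ and $x_0\in(0,1]$ be independent of $M$. Suppose that $D_i(x)\ge cx^\beta$ for all $i$ and all $x\in[0,x_0]$. Then, in every run of the market,
\[
{\rm COST}(\sws)\;\le\;\frac{(\theta/c)^{1/\beta}}{x_0}\sum_{k=1}^Mk^{-1/\beta}.
\]
This is $O(1)$ for $\beta<1$, $O(\log M)$ for $\beta=1$, and $O(M^{1-1/\beta})$ for $\beta>1$.
\end{lemma}

\begin{proof}
For all $x\in[0,1]$ we have $D_i(x)\ge D_i(x_0x)\ge c(x_0x)^\beta$. Hence $Q_i(u)\le(u/c)^{1/\beta}/x_0$, the bound being trivial when it exceeds $1$. Sum over $u=\theta/k$ for $k\in[M]$.
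\end{proof}

\section{Collective action as a price floor}

Suppose first that a collective recruits a fixed fraction $\alpha<1$ of workers at random. \citet{smh} model this \emph{horizontal} action by mixing each $D_i$ with a point mass of weight $\alpha$. If the $D_i$ satisfy the hypothesis of Lemma~\ref{lem:cost}, so do the mixtures, with $(1-\alpha)c$ in place of $c$. The cost bounds keep their order, and Theorem~\ref{thm:wait} still applies.

\emph{Vertical} action recruits the workers with the lowest valuations. The following is Theorem~5.1 of \citet{smh}. They move the lowest mass to $1$ and track the shifted quantiles. It is quicker to raise that mass to a common floor.

\begin{theorem}[Vertical collective action]\label{thm:vertical}
For distributions $D_1,D_2,\dots$ on $[0,1]$, let $\epsilon^*=\inf\{u\in(0,1]:\inf_iQ_i(u)>0\}$. For every $\epsilon>\epsilon^*$ there are distributions $D_i^*$ with ${\rm TV}(D_i^*,D_i)\le\epsilon$ under which ${\rm COST}(\sws)=\Theta(M)$.
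\end{theorem}

\begin{proof}
Choose $u<\epsilon$ with $g=\inf_iQ_i(u)>0$, and let $D_i^*$ be the law of $\max(v_i,g)$. Since $D_i(x)<u$ for every $x<g$, we have ${\rm TV}(D_i^*,D_i)\le\PP(v_i<g)\le u$. All new valuations lie in $[g,1]$, hence so do all posted prices. The cost is between $gM$ and $M$.
\end{proof}

\section{Discussion}

Parts (a) and (b) of Theorem~\ref{thm:wait} use only two features of the market: it closes after $M$ acceptances, and each arrival accepts with conditional probability at least $q$. Their proofs therefore apply unchanged when workers pick among acceptable categories using the whole history. They also apply to any adaptive pricing rule that maintains this acceptance probability. In particular, workers cannot defeat the wait time guarantee by coordinating only on \emph{which} acceptable task to take. They must change whether they accept, as a price floor does.

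\appendix
\section{Appendix}

The proofs above do not depend on this appendix. It explains why the independence clause of the original theorem has to be corrected.

\subsection{Dependence between iterations}

\begin{observation}\label{obs:dep}
For $M=3$ and $\theta=1/2$, there are distributions for which $N_2$ and $N_3$ are dependent under $\sws$, for every rule of choosing among acceptable categories.
\end{observation}

\begin{proof}
Let $D_1$ be uniform on $[0,1]$. Let $D_2=D_3$ put mass $1/4$ at $0$ and mass $3/4$ at $1/4$. The quantile levels in the three iterations are $1/6$, $1/4$ and $1/2$. Thus $p_1=1/6$, and each category has positive probability of being the first worker's only acceptable one. So both of the following cases occur with positive probability.

If $1\notin A_2$, then $p_2=0$, and $N_2>1$ with probability $9/16$. The last price is $p_3=1/4$, which every worker accepts, so $N_3=1$.

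If $1\in A_2$, then $p_2=1/4$. Every worker finds the other active category acceptable, so $N_2=1$. With probability $3/4$ this worker has $v_1>1/4$, which forces $A_3=\{1\}$. Then $p_3=1/2$, and $N_3>1$ with probability $1/2$.

The events $\{N_2>1\}$ and $\{N_3>1\}$ therefore both have positive probability, while their intersection has probability zero.
\end{proof}

\subsection{Concentration around the mean}

The appendix of \citet{smh} also uses independence to derive $\PP(|W/\EE[W]-1|\ge\eta)\le2e^{-c\eta^2M}$ for $\eta\in(0,1)$, with $c=c(\theta)>0$. This inequality is not part of their theorem's statement, and it too can fail when the categories differ.

\begin{observation}
Let $\theta=1/2$ and $M\ge3$. Let $D_1$ be the point mass at $1$, let the other $D_i$ be uniform on $[0,1]$, and let workers choose uniformly among acceptable categories. Then $\PP(W\le\frac34\EE[W])\ge1/M$ under $\sws$.
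\end{observation}

\begin{proof}
While category $1$ is active, the price is $1$ and every active category is acceptable. So the iteration $T$ in which category $1$ is completed is uniform on $[M]$, and $N_t=1$ for $t\le T$. For $t>T$ the price is $\theta/|A_t|$, and a union bound gives $q_t\le1/2$. Hence
\[
\EE[W]\;\ge\;\EE[T+2(M-T)]\;=\;\frac{3M-1}{2}\;\ge\;\frac{4M}{3}.
\]
With probability $1/M$ we have $T=M$, and then $W=M$.
\end{proof}

\end{document}
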